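# Dimension reduction without a rank bound: optimal learning of quantum states up to a common unitary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many copies are needed to learn several arbitrary quantum states up to one common change of basis, with no assumption on dimension or rank. For every Schatten norm with $p>1$, the answer is $\Theta(\epsilon^{-\max\{3,\,2p/(p-1)\}})$. For the Ky Fan $r$-norm it is $\Theta(r^2/\epsilon^3)$. A single measurement attains all of these rates. In particular, two states cost $\Theta(1/\epsilon^3)$ copies in operator norm, while one state costs $\widetilde O(1/\epsilon^2)$.

The main tool is a channel that turns copies of a mixed state into a product of Slater determinants describing a hidden, unbiased empirical state. Discarding factors then truncates the rank exactly, so the random dimension reduction of Lowe and Tan becomes available for all inputs. This also answers two of their questions. Their sample bounds extend to approximately low-rank states, and the fidelity of two unknown states can be estimated from $O(r^2/\epsilon^2)$ copies, where $r$ is the *smaller* rank.

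## 1 Introduction

Samples from two probability distributions can be summarized by a pair of histograms. With the labels erased, the histograms still approximate the two distributions up to a common relabelling, and so approximate every continuous symmetric property at once. No bound on the support is needed: $O(1/\epsilon^2)$ samples give every probability to within $\epsilon$.

For one quantum state, the counterpart of the unlabelled histogram is the Young diagram produced by weak Schur sampling [KW01]. It estimates any given eigenvalue to within $\epsilon$ from $O(1/\epsilon^2)$ copies in any dimension [OW17], and hence all eigenvalues from $O(\epsilon^{-2}\log(1/\epsilon))$ copies. For two states the spectra are not enough, because distances and fidelities depend on how the eigenbases sit relative to each other.

Lowe and Tan [LT26] showed that this relative information can be extracted at a cost independent of the dimension when both states have low rank. Their random dimension reduction moves all copies into a small space by a single random isometry, after which one can run tomography. Its guarantee requires the supports to fit exactly inside a small subspace. In this work we remove that requirement and find the optimal cost of learning the pair.

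### 1.1 Our results

**Learning up to a common unitary.** Fix $m\ge2$ and a unitarily invariant norm. A learner receives $n$ copies of each of the states $\rho_1,\dots,\rho_m$ on $\mathbb C^d$. With probability at least $2/3$, it must output matrices satisfying
$$\min_{U\in\mathrm U(d)}\ \max_{a\le m}\ \|\hat\rho_a-U\rho_aU^\dagger\|\le\epsilon .$$
The sample complexity is the least $n$ for which this is possible in every dimension $d$.

**Theorem 1.1 (Optimal learning up to a common unitary).** *For all sufficiently small $\epsilon$, the sample complexity is*

1. *$\Theta(1/\epsilon^3)$ in Schatten $p$-norm, for $3\le p\le\infty$;*
2. *$\Theta(1/\epsilon^{2p/(p-1)})$ in Schatten $p$-norm, for $1<p\le3$;*
3. *$\Theta(r^2/\epsilon^3)$ in Ky Fan $r$-norm, for every $r\ge1$.*

*The constants and the range of $\epsilon$ depend only on $m$ and $p$. One measurement, depending only on $d,m,n$, attains all the upper bounds.*

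The exponent $3$ has a short explanation. Truncating a state to rank $k$ costs at most $1/k$ in operator norm, and tomography in dimension $k$ costs $\sqrt{k/n}$. The difficulties are to truncate unknown states without spending extra copies, to treat all values of $k$ in one measurement, and to show that the free unitary $U$ allows no further saving.

**A quantum empirical state.** Call a positive semidefinite matrix $\Lambda$ with integer eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ a *count matrix* of *shape* $\lambda$. Its *columns* are the nested spectral projectors $P_c=\mathbf 1[\Lambda\ge c]$ for $1\le c\le\lambda_1$, so that $\Lambda=\sum_cP_c$. The *height* of a column is its rank. Let $|P\rangle$ be the normalized Slater determinant of the range of $P$, and put
$$|\Lambda\rangle=|P_1\rangle\otimes\cdots\otimes|P_{\lambda_1}\rangle\in(\mathbb C^d)^{\otimes\operatorname{tr}\Lambda}.$$

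**Theorem 1.2 (Empirical state).** *There is a channel, depending only on $n$ and $d$, that maps every $\rho^{\otimes n}$ to*
$$\mathbb E\big[\,|\lambda\rangle\langle\lambda|\otimes|\Lambda\rangle\langle\Lambda|\,\big],$$
*where $\Lambda$ is a random count matrix of trace $n$ and the first register holds its shape. The empirical state $\check\rho=\Lambda/n$ satisfies*
$$\mathbb E\check\rho=\rho,\qquad \mathbb E\|\check\rho-\rho\|_3^3\le\frac9{2n}.$$

The learner sees $\lambda$ but not $\Lambda$. Even so, discarding all columns of height greater than $k$ leaves a state supported *exactly* on a tensor power of a $k$-dimensional subspace. This is the hypothesis that dimension reduction needs.

**Application to symmetric properties.** Theorem 1.1 applies simultaneously to all symmetric properties that are Lipschitz in the chosen norm. Theorem 1.2 also answers the robustness question and the minimum-rank fidelity question of [LT26]. Write $\operatorname{tail}_r(\rho)$ for the sum of all but the $r$ largest eigenvalues of $\rho$, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$.

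**Theorem 1.3 (Robustness).** *Given $r\ge1$ and $n$ copies of each of $m$ arbitrary states, one can output states $\hat\rho_a$ such that, for a common random unitary $U$ and every $a$,*
$$\mathbb E\big[1-F(\hat\rho_a,U\rho_aU^\dagger)\big]\le C_m\Big(\frac{r^2}n+\operatorname{tail}_r(\rho_a)\Big).$$

Thus every bound that [LT26] derives from tomography to infidelity $\delta$ remains valid when "rank at most $r$" is weakened to "$\operatorname{tail}_r\le c\delta$", for a small constant $c$.

**Theorem 1.4 (Minimum rank).** *If at least one of two unknown states $\rho,\sigma$ has rank at most $r$, then $O(r^2/\epsilon^2)$ copies suffice to estimate $\sqrt{F(\rho,\sigma)}$, and hence $F(\rho,\sigma)$, to additive error $\epsilon$.*

This is optimal up to a factor $O(\log^4r)$, by the lower bounds of [Wan26b, LJ26].

| Estimation task | Best prior | This work |
|---|---|---|
| $\lVert\rho-\sigma\rVert_p$, for $1<p\le3$, $p\ne2$ | $\widetilde O(\epsilon^{-2p-2p/(p-1)})$ | $O(\epsilon^{-2p/(p-1)})$ |
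| $\lVert\rho-\sigma\rVert_p$, for $3<p<\infty$ | as above, or $O(\epsilon^{-2p})$ for even $p$ | $O(\epsilon^{-3})$ |
| $\lVert\rho-\sigma\rVert_\infty$ | $\widetilde O(\epsilon^{-3})$ [LWY26] | $O(\epsilon^{-3})$ |
| Fidelity, minimum rank $r$ | $O(r^2\log^2(1/\epsilon)/\epsilon^4)$ [UNWT25] | $O(r^2/\epsilon^2)$ |

*Table 1. Upper bounds on the number of copies of two unknown states. The first prior bound follows from the query bound of [LW25] by sample-to-query lifting [CWZ25]. The bound for even $p$ comes from generalized swap tests.*

### 1.2 Discussion

The closest earlier work is [LT26], whose channel we use as a black box. That channel also appears in the work of Yoshida, Soeda and Murao [YSM23]. Later papers have treated individual quantities. Under a maximum-rank promise, optimal bounds are known for the spectrum [BST26] and the trace distance [CGW26]. Patel [Pat26] estimates trace distance with $\widetilde O(r/\epsilon)$ queries when just one state has approximate rank $r$. Theorem 1.4 was known when one state is given classically [Wan26a, LJ26] or is pure [LW26]. Our proof of it borrows an observation of Lee and Jo [LJ26]: weighting the measurement noise by the other state removes the dimension.

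The resolution of the identity behind Theorem 1.2 is standard. Keyl [Key06] used it as a measurement, whereas we use it to decompose the *state*, as in the Scrooge ensemble [JRW94]. For qubits, such a decomposition appears in work of Cirac, Ekert and Macchiavello [CEM99]. Our contribution at this step is to treat the mixing variable as an estimator with dimension-free accuracy and to use it for exact truncation. Our moment calculation for Young diagrams follows the method of O'Donnell and Wright [OW16]. Our Gaussian measurements are variants of those in [HHJ+17, PSTW25].

Two matters are left open.

**Individual properties.** Our lower bounds concern learning the whole pair. A particular distance may be cheaper to estimate, as the Hilbert–Schmidt distance is.

**Other resources.** We neither analyze gate complexity nor optimize the dependence on $m$.

### 1.3 Notation

We write $\|X\|_p$ for the Schatten norm, $\|X\|$ for the operator norm, and $\|X\|_{(r)}$ for the Ky Fan norm, the sum of the $r$ largest singular values. The relation $\lesssim$ hides constants depending only on $m$. For a state with eigenvalues $p_i$, put
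$$\tau_n(\rho)=\sum_i\min\{p_i,n^{-1/2}\}=\min_{r\ge0}\big(\operatorname{tail}_r(\rho)+r/\sqrt n\big).$$
Both $\operatorname{tail}_r$ and $\tau_n$ are concave, being minima of affine functions. The Bures distance $d_B$ is reviewed in Appendix A.

Whenever a channel outputs a mixture, we add the mixing variable to the probability space and continue the analysis conditionally on it. By linearity, this does not change the law of any measurement outcome. Our algorithms never use these hidden variables.

## 2 The empirical state

### 2.1 Representation theory basics

Schur–Weyl duality gives $(\mathbb C^d)^{\otimes N}=\bigoplus_\lambda \mathrm{Sp}_\lambda\otimes V^d_\lambda$, where $G^{\otimes N}$ acts as $\bigoplus_\lambda I\otimes\nu_\lambda(G)$. Let $\det_PG$ be the determinant of the compression of $G$ to the range of $P$. For a count matrix $\Lambda$ of trace $N$ we use the following facts, in which phases of vectors are ignored.

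- For every matrix $G$, we have $\langle\Lambda|G^{\otimes N}|\Lambda\rangle=\prod_c\det_{P_c}G$.
- The vector $G^{\otimes N}|\Lambda\rangle$ is a multiple, possibly zero, of some $|\Lambda'\rangle$ of the same shape, because $G$ maps nested subspaces to nested subspaces. For unitary $G$ it equals $|G\Lambda G^\dagger\rangle$.
- Any subcollection of the columns is the list of columns of its own sum. So discarding factors of $|\Lambda\rangle$ leaves the vector of a count matrix.
- The vector $|\operatorname{diag}\lambda\rangle$ is a highest weight vector of weight $\lambda$. It therefore has the form $s_\lambda\otimes v_\lambda\in\mathrm{Sp}_\lambda\otimes V_\lambda^d$.

We also use the Jucys–Murphy elements $\mathcal J_k=\sum_{i<k}(i\ k)$. The sum $\sum_k\mathcal J_k^2$ acts on $\mathrm{Sp}_\lambda$ as the scalar $\sum_{(i,j)\in\lambda}(j-i)^2$, where $(i,j)$ is the box in row $i$ and column $j$.

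### 2.2 Defining the quantum channel

Measure $\lambda$ and reset the register $\mathrm{Sp}_\lambda$ to $s_\lambda$. On input $\rho^{\otimes n}$, the unnormalized output for outcome $\lambda$ is $\dim(\mathrm{Sp}_\lambda)\,s_\lambda s_\lambda^\dagger\otimes\nu_\lambda(\rho)$. By Schur's lemma on $V^d_\lambda$, this equals
$$\dim(\mathrm{Sp}_\lambda)\dim(V^d_\lambda)\int_{\mathrm U(d)}(\sqrt\rho\,U)^{\otimes n}|\operatorname{diag}\lambda\rangle\langle\operatorname{diag}\lambda|(U^\dagger\sqrt\rho)^{\otimes n}\,dU .$$
Each integrand is a nonnegative multiple of some $|\Lambda\rangle\langle\Lambda|$ of shape $\lambda$. These weights define the law of $\Lambda$. The channel preserves the expectation of every operator $G^{\otimes n}$, so
$$\mathbb E\prod_c\det\nolimits_{P_c}G=(\operatorname{tr}\rho G)^n .\tag{1}$$

### 2.3 Proof of accuracy

The next lemma completes the proof of Theorem 1.2.

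**Lemma 2.1.** *Let $\Delta=\check\rho-\rho$.*

1. *$\mathbb E\Delta=0$, and $\mathbb E|\langle u|\Delta|v\rangle|^2\le\langle v|\rho|v\rangle/n$ for all unit vectors $u,v$.*
2. *$\mathbb E\|\Delta\|_3^3\le9/(2n)$.*
3. *$\mathbb E\|\Delta\|_1\le2\tau_n(\rho)$.*
4. *$\mathbb E\,d_B(P\check\rho P,P\rho P)^2\le r^2/n$ for every fixed projector $P$ of rank at most $r$.*

*Proof.* (1) Substitute $G=I+s|v\rangle\langle u|+t|u\rangle\langle v|$ in (1). The linear terms give $\mathbb E\Lambda=n\rho$. The coefficient of $st$ gives
$$\mathbb E|\langle u|\Lambda|v\rangle|^2-\mathbb E\sum_c\langle u|P_c|u\rangle\langle v|P_c|v\rangle=n(n-1)|\langle u|\rho|v\rangle|^2 .$$
The second expectation is at most $n\langle v|\rho|v\rangle$, which proves the variance bound.

(2) Since $\pm\Delta\preceq\rho+\check\rho$, evaluating the trace in an eigenbasis of $\Delta$ gives
$$\operatorname{tr}|\Delta|^3\le\operatorname{tr}\Delta^2(2\rho+\check\rho)=\operatorname{tr}\check\rho^3-\operatorname{tr}\rho^3-3\operatorname{tr}\rho^2\Delta .$$
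It therefore suffices to show that $\mathbb E\sum_i\lambda_i^3\le n^3\operatorname{tr}\rho^3+\frac92n^2$.

The element $\sum_k\mathcal J_k^2$ is $\binom n2$ times the identity plus the sum of all $3$-cycles. Its expectation in $\rho^{\otimes n}$ is thus
$$\mathbb E\sum_{(i,j)\in\lambda}(j-i)^2=\binom n2+\frac{n(n-1)(n-2)}3\operatorname{tr}\rho^3 .$$
Number the boxes $1,\dots,n$ row by row. Box $(i,j)$ receives a number at least $ij$, so $\sum_{(i,j)}(2ij-1)\le n^2$. Hence
$$\frac13\sum_i\lambda_i^3\le\sum_{(i,j)}j^2\le\sum_{(i,j)}(j-i)^2+n^2,$$
and taking expectations proves the claim.

(3) Let $P$ project onto the top $r$ eigenvectors of $\rho$. Part (1) gives $\mathbb E\|P\Delta\|_2^2\le r/n$, and hence $\mathbb E\|P\Delta\|_1\le r/\sqrt n$. Also $\mathbb E\|P^\perp\Delta P^\perp\|_1\le2\operatorname{tail}_r(\rho)$. Now use $\|\Delta\|_1\le2\|P\Delta\|_1+\|P^\perp\Delta P^\perp\|_1$ and minimize over $r$.

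(4) By unbiasedness and positivity, $P\check\rho P$ is almost surely supported in the support of $P\rho P$. Take an eigenbasis of $P\rho P$ on this support, with eigenvalues $y_i$. Part (1) gives $\mathbb E|\Delta_{ij}|^2\le\min\{y_i,y_j\}/n$. Apply Fact A.1(3). ∎

## 3 Learning up to a common unitary

In this section we prove the following statement, which contains all the upper bounds of Theorem 1.1.

**Theorem 3.1.** *Algorithm 1 outputs positive semidefinite matrices $\hat\rho_a$ of trace at most one such that, for a common random unitary $U$,*
$$\mathbb E\max_a\|\hat\rho_a-U\rho_aU^\dagger\|_3^3\lesssim\frac1n,\qquad\mathbb E\max_a\|\hat\rho_a-U\rho_aU^\dagger\|_1\lesssim\max_a\tau_n(\rho_a).$$

The second bound shows that the same algorithm adapts to approximate rank without being told it.

### 3.1 Two subroutines

We start from the result of Lowe and Tan.

**Theorem 3.2 ([LT26]).** *For $k\le d$ and $t\ge1$ there is a channel $\mathcal R$ such that, for every operator $X$ on $(\mathbb C^k)^{\otimes t}$ and every isometry $W:\mathbb C^k\to\mathbb C^d$,*
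$$\mathcal R\big(W^{\otimes t}XW^{\dagger\otimes t}\big)=\mathbb E_{U\sim\mathrm U(k)}\,U^{\otimes t}XU^{\dagger\otimes t}.$$

We need a version that leaves a known subspace untouched.

**Lemma 3.3 (Relative dimension reduction).** *Given a subspace $S\subseteq\mathbb C^d$ and integers $k,N$, there are a subspace $S'$ of dimension at most $\dim S+k$ and a channel with the following property. For every subspace $T$ of dimension at most $k$, there is a random unitary $V$ such that*

- *the channel maps each state $\omega$ on $T^{\otimes N}$ to $\mathbb E\,V^{\otimes N}\omega V^{\dagger\otimes N}$;*
- *$V$ fixes $S$ pointwise, $VT\subseteq S'$, and $\operatorname{rank}(V-I)\le2k$.*

*Proof.* If $\dim S+k\ge d$, take $S'=\mathbb C^d$ and do nothing. Otherwise fix a $k$-dimensional subspace $S_0\subseteq S^\perp$ and set $S'=S\oplus S_0$. Sorting the tensor factors according to $\mathbb C^d=S\oplus S^\perp$ gives
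$$(\mathbb C^d)^{\otimes N}\cong\bigoplus_{t=0}^N\mathbb C^{\binom Nt}\otimes S^{\otimes(N-t)}\otimes(S^\perp)^{\otimes t}.$$
The channel measures $t$ and applies Theorem 3.2 to the last factor, with output space $S_0^{\otimes t}$.

Choose a $k$-dimensional $T_0\subseteq S^\perp$ with $T\subseteq S\oplus T_0$, and let $W:T_0\to S_0$ be a Haar-random unitary. Consider conjugation by $(I_S\oplus W)^{\otimes N}$, averaged over $W$. It removes all blocks between different values of $t$, because $W$ has a uniform phase. On each diagonal block it agrees with our channel, because Theorem 3.2 holds for all operators $X$. Finally, extend $W$ to a unitary on $T_0+S_0$, and by the identity elsewhere, to obtain $V$. ∎

The second subroutine is tomography of a count matrix. Let $\gamma$ denote the law of a matrix with independent standard complex Gaussian entries.

**Lemma 3.4 (Gaussian measurement).** *Let $\Lambda$ be a count matrix of known shape $\lambda$ on a known $D$-dimensional space, with $\operatorname{rank}\Lambda\le q\le D$. There is a measurement of $|\Lambda\rangle$ whose outcome has the form $Y=(A+\Xi)(A+\Xi)^\dagger$, where $A$ and $\Xi$ are $D\times q$ matrices with*
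$$AA^\dagger=\Lambda,\qquad\mathbb E\,\Xi\Xi^\dagger\preceq O(q)\,I,\qquad\mathbb E\|\Xi\|^3\lesssim D^{3/2}.$$
*From $Y$ one can compute a count matrix $\hat\Lambda$ of shape $\lambda$ with $\mathbb E\|\hat\Lambda-\Lambda\|^3\lesssim(D\lambda_1)^{3/2}$.*

*Proof.* Put $N=\operatorname{tr}\Lambda$, and let $Z$ range over $D\times q$ matrices. The operator $\int(ZZ^\dagger)^{\otimes N}\gamma(dZ)$ commutes with permutations and with every $U^{\otimes N}$. It is therefore a scalar $c_\lambda$ on the $\lambda$-component, and $c_\lambda>0$ since $q\ge\operatorname{rank}\Lambda$. On that component measure the POVM $c_\lambda^{-1}(ZZ^\dagger)^{\otimes N}\gamma(dZ)$, and output $Y=ZZ^\dagger$.

Work in an ordered eigenbasis of $\Lambda$. Gram–Schmidt on the first $q$ rows of $Z$ gives $Y=TT^\dagger$, where $T$ is $D\times q$ and vanishes above the diagonal. Under $\gamma$ the entries of $T$ are independent, by the Bartlett decomposition. Those below the diagonal are standard Gaussians, and $T_{ii}^2\sim\mathrm{Gamma}(q-i+1)$.

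The density of the outcome relative to $\gamma$ is proportional to
$$\prod_c\det\nolimits_{P_c}Y=\prod_iT_{ii}^{2\lambda_i}.$$
So the only change is that $T_{ii}^2\sim\mathrm{Gamma}(s_i)$, where $s_i=\lambda_i+q-i+1$.

Let $A$ be diagonal with entries $\sqrt{\lambda_i}$, and let $\Xi=T-A$. The variable $T_{ii}$ is distributed as the norm of a standard Gaussian vector in $\mathbb C^{s_i}$, so $T_{ii}-\sqrt{s_i}$ is $O(1)$-subgaussian. Also $0\le\sqrt{s_i}-\sqrt{\lambda_i}\le\sqrt q$. It follows that $\mathbb E\,\Xi\Xi^\dagger$ is diagonal with entries $O(q)$, and that the operator norm of the diagonal part of $\Xi$ is $O(\sqrt q)$ in $L^3$. The rest of $\Xi$ has independent centered subgaussian entries, so its operator norm is $O(\sqrt D)$ in $L^3$ [Ver18, Theorem 4.4.5].

To obtain $\hat\Lambda$, replace the ordered eigenvalues of $Y$ by $\lambda$. Weyl's inequality and positivity give
$$\|\hat\Lambda-\Lambda\|\le\min\{\lambda_1,\ 2\|Y-\Lambda\|\}\le\min\{\lambda_1,\ 4\sqrt{\lambda_1}\|\Xi\|+2\|\Xi\|^2\}\le6\sqrt{\lambda_1}\,\|\Xi\|.\qquad∎$$

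### 3.2 Algorithm description

Short columns can be numerous, so they must be measured in a small space to keep the noise low. They must also retain their position relative to the taller columns. We therefore measure from tall to short. Before each measurement we reduce the dimension again, holding fixed the most significant part of what has already been learned. Throughout, the indices $j,h,k$ run over powers of two.

> **Algorithm 1 (Multiscale dimension reduction).**
>
> **Input:** $\rho_1^{\otimes n}\otimes\cdots\otimes\rho_m^{\otimes n}$.
>
> 1. Apply Theorem 1.2 to each state, obtaining $|\Lambda_a\rangle$. Discard the columns $P_c$ with $c\le\sqrt n$. If no column remains, output zero matrices.
> 2. Let $J$ be the least power of two bounding all remaining heights. For $j\le J$, let $\Lambda_{a,j}$ be the sum of the remaining columns of $\Lambda_a$ with height in $(j/2,j]$. Let $N_j$ count these columns over all $a$. Choose $k_j$ attaining
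> $$e_j=\min_{j\le k\le J}\Big(\sum_{h>k}N_h+\sqrt{kN_j}\Big).$$
> 3. For $j=J,J/2,\dots,1$:
>    - Let $S_j$ be the span of the ranges of the estimates $\hat\Lambda_{a,h}$ with $a\le m$ and $j<h\le k_j$.
>    - Apply Lemma 3.3, with subspace $S_j$ and dimension bound $mj$, jointly to all unmeasured columns.
>    - For each $a$, apply Lemma 3.4 inside $S_j'$ to its columns of height in $(j/2,j]$. Call the result $\hat\Lambda_{a,j}$, taking zero if there are no such columns.
>
> **Output:** $\hat\rho_a=\frac1n\sum_j\hat\Lambda_{a,j}$.

Step 2 requires only the shapes. At stage $j$, the unmeasured columns of each state are nested and have height at most $j$. Together they span at most $mj$ dimensions, so Lemma 3.3 applies.

### 3.3 Proof of the upper bound

*Proof of Theorem 3.1.* Condition on $\Lambda_1,\dots,\Lambda_m$. The discarded columns of $\Lambda_a$ sum to a matrix with eigenvalues $\min\{\lambda_i,\lfloor\sqrt n\rfloor\}$. Its cubed Schatten $3$-norm is at most $n^2$, and its trace is at most $n\tau_n(\check\rho_a)$. If no column remains, take $U=I$ and go to the last step of the proof.

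A retained column has height at most $\#\{i:\lambda_i>\sqrt n\}\le\sqrt n\,\tau_n(\check\rho_a)$. Since the heights for each state sum to at most $n$, we have
$$J\le2\sqrt n\max_a\tau_n(\check\rho_a)\le2\sqrt n,\qquad\sum_jjN_j\le2mn.\tag{2}$$

*Decomposing the error.* Let $V_j$ be the hidden unitary at stage $j$. Put $U_j=V_jV_{2j}\cdots V_J$ and $U=U_1$. Fix $a$, and define
$$D_j=\sum_{h\ge j}\big(\hat\Lambda_{a,h}-U_j\Lambda_{a,h}U_j^\dagger\big),\qquad D_{2J}=0 .$$
Then $D_j=V_jD_{2j}V_j^\dagger+R_j+M_j$, where
$$R_j=\sum_{h>j}\big(\hat\Lambda_{a,h}-V_j\hat\Lambda_{a,h}V_j^\dagger\big),\qquad M_j=\hat\Lambda_{a,j}-U_j\Lambda_{a,j}U_j^\dagger .$$

The terms of $R_j$ with $h\le k_j$ vanish, because $V_j$ fixes $S_j$. Thus $R_j=B-V_jBV_j^\dagger$ with $B=\sum_{h>k_j}\hat\Lambda_{a,h}\succeq0$. It follows that
$$\|R_j\|\le\sum_{h>k_j}N_h,\qquad\operatorname{rank}R_j\le2\operatorname{rank}(V_j-I)\le4mj .$$
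The matrix $M_j$ has rank at most $2j$. Since $\dim S_j'\le3mk_j$, Lemma 3.4 gives $\mathbb E\|M_j\|^3\lesssim(k_jN_j)^{3/2}$. Unrolling the recursion, with $b=4m+2$, yields
$$D_1=\sum_jX_j,\qquad\operatorname{rank}X_j\le bj,\qquad\mathbb E\|X_j\|^3\lesssim e_j^3,\tag{3}$$
where each $X_j$ is a unitary conjugate of $R_j+M_j$.

*The Schatten 3-norm.* We claim that $e_j^3\lesssim nN_j$. If $N_j=0$, take $k=J$. Otherwise put $k^*=(n^2/N_j)^{1/3}$. By (2) we have $j^3N_j\le8mn^2$, so $j\lesssim k^*$. Take the least power of two $k\ge\max\{j,k^*\}$, replacing it by $J$ if it exceeds $J$. Then $\sqrt{kN_j}\lesssim(nN_j)^{1/3}$. The sum $\sum_{h>k}N_h$ is either empty or at most $2mn/k^*=2m(nN_j)^{1/3}$. This proves the claim.

The terms $X_h$ with $h<j$ have total rank at most $b(j-1)$. So each singular value of $D_1$ with index in $(b(j-1),b(2j-1)]$ is at most $\sum_{h\ge j}\|X_h\|$. Therefore
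$$\|D_1\|_3^3\le b\sum_j\Big(\sum_{h\ge j}(j/h)^{1/3}\,h^{1/3}\|X_h\|\Big)^3\lesssim\sum_jj\|X_j\|^3 .$$
The last step is Young's convolution inequality for the summable kernel $(2^{-t/3})_{t\ge0}$. By (2), (3) and the claim,
$$\mathbb E\|D_1\|_3^3\lesssim n\sum_jjN_j\lesssim n^2 .$$

*The trace norm.* Choosing $k=J$ shows that $e_j\lesssim\sqrt{nJ/j}$. Hence
$$\mathbb E\|D_1\|_1\lesssim\sum_jje_j\lesssim J\sqrt n\lesssim n\max_a\tau_n(\check\rho_a).$$

*Conclusion.* Add the discarded columns, divide by $n$, and remove the conditioning. Concavity gives $\mathbb E\tau_n(\check\rho_a)\le\tau_n(\rho_a)$. Parts (2) and (3) of Lemma 2.1 let us replace $\check\rho_a$ by $\rho_a$. The unitary $U$ does not depend on $a$, so summing over $a$ proves both bounds. ∎

## 4 Impossibility of learning with fewer copies

**Theorem 4.1.** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for $r\ge1$, $0<\epsilon\le\epsilon_0$ and $d\ge r/\epsilon$. Learning two states on $\mathbb C^d$ up to a common unitary, to Ky Fan $r$-norm error $\epsilon$, requires at least $cr^2/\epsilon^3$ copies. This holds even if the first state is known.*

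A usual tomography lower bound tilts a large eigenspace slightly in an unknown direction. Here the free unitary could rotate that direction away. We prevent this by building a weighted binary tree into the two states, which serves as a reference frame. The weights grow geometrically toward the root, so the errors along a path are summable. They grow slowly enough that the total trace stays bounded.

### 4.1 Defining the hard pairs

Let $D=2^L$ with $L\ge9$. Inside $\mathbb C^d$ take mutually orthogonal subspaces
$$\mathcal H_*=\mathbb C^r,\qquad\mathcal H_\ell=\mathbb C^r\otimes(\mathbb C^2)^{\otimes\ell}\quad(0\le\ell\le L),$$
with projectors $P_*$ and $P_\ell$. Their total dimension is $2Dr$. All maps below are extended by zero.

For $\ell\ge1$ and $b\in\{0,1\}$, let $T_{\ell b}:\mathcal H_{\ell-1}\to\mathcal H_\ell$ send $v$ to $v\otimes|b\rangle$, and put $P_{\ell b}=T_{\ell b}T_{\ell b}^\dagger$. The unknown parameter is a tuple $V=(V_x)_{x\in\{0,1\}^L}$ of $r\times r$ unitaries. Define isometries on $\mathcal H_*$ by
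$$\Phi_Vv=D^{-1/2}\sum_xV_xv\otimes|x\rangle\in\mathcal H_L,\qquad W_V=\cos\theta\,P_*+\sin\theta\,\Phi_V,$$
where $\theta=\arcsin(1/D)$. With weights $w_\ell=(3/2)^{L-\ell}/(Dr)$, set
$$A=\frac2rP_*+w_0P_0+\sum_{\ell\ge1}w_\ell\Big(P_{\ell0}+\frac54P_{\ell1}\Big),$$
$$B_V=\frac1rW_VW_V^\dagger+\sum_{\ell\ge1}\sum_bw_\ell(P_{\ell-1}+T_{\ell b})(P_{\ell-1}+T_{\ell b})^\dagger .$$
Since $w_\ell\operatorname{tr}P_\ell=(3/4)^{L-\ell}$, both traces lie in $[1,9]$. Neither depends on $V$. The hard pairs are $\rho=A/\operatorname{tr}A$ and $\sigma_V=B_V/\operatorname{tr}B_V$.

### 4.2 Rigidity and packing

Call $V$ and $V'$ *close* if some $r\times r$ contractions $X,Y$ satisfy
$$\operatorname{Re}\sum_x\operatorname{tr}\big(V_x'^\dagger XV_xY\big)\ge Dr/2 .$$
This relation is symmetric.

**Lemma 4.2 (Rigidity).** *There is an absolute constant $\eta\in(0,1)$ with the following property. If a unitary $U$ satisfies $\|UA-AU\|_{(r)}\le\eta/D$ and $\|UB_V-B_{V'}U\|_{(r)}\le\eta/D$, then $V$ and $V'$ are close.*

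*Proof.* Put $\delta=\eta/D$. Every nonzero eigenvalue $w$ of $A$ is at distance at least $w/6$ from all other eigenvalues. If $P$ is its eigenprojector, then $(A-w)P^\perp UP=P^\perp[A,U]P$, and similarly for $PUP^\perp$. Hence $\|[U,P]\|_{(r)}\le12\delta/w$. In particular,
$$\|[U,P_{\ell b}]\|_{(r)}\lesssim\delta/w_\ell,\qquad\|[U,P_\ell]\|_{(r)}\lesssim\delta/w_\ell,\qquad\|[U,P_*]\|_{(r)}\lesssim\delta r .$$

For any projectors $P,Q$ we have
$$U(PB_VQ)-(PB_{V'}Q)U=[U,P]B_VQ+P(UB_V-B_{V'}U)Q+PB_{V'}[U,Q].\tag{4}$$
For every $V$, we have $\|B_V\|\lesssim1/r$ and $\|B_VP_\ell\|\lesssim w_\ell$. The case $\ell=L$ uses $(\sin\theta)/r=w_L$. Moreover,
$$P_{\ell b}B_VP_{\ell-1}=w_\ell T_{\ell b},\qquad P_*^\perp B_VP_*=\frac{\sin\theta\cos\theta}r\,\Phi_V .$$
For either choice of $(P,Q)$ in this display, the right side of (4) has Ky Fan norm $O(\delta)$. Therefore
$$\|[U,T_{\ell b}]\|_{(r)}\lesssim\eta r(2/3)^{L-\ell},\qquad\|U\Phi_V-\Phi_{V'}U\|_{(r)}\lesssim\eta r.\tag{5}$$

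Let $U_\ell$ be the compression of $U$ to $\mathcal H_\ell$, and put
$$E_\ell=U_\ell-U_{\ell-1}\otimes I_2=\sum_bP_\ell[U,T_{\ell b}]T_{\ell b}^\dagger .$$
Then $\|E_\ell\|\le2$ and $\|E_\ell\|_{(r)}\lesssim\eta r(2/3)^{L-\ell}$. Splitting off the last $L-\ell$ bits gives
$$\Phi_V=2^{-(L-\ell)/2}\sum_y\Phi_y\otimes|y\rangle,$$
where each $\Phi_y:\mathbb C^r\to\mathcal H_\ell$ is an isometry. A matrix $M$ of rank at most $r$ satisfies $\|M\|_2^2\le\|M\|\,\|M\|_{(r)}$. Thus
$$\|(E_\ell\otimes I)\Phi_V\|_2^2=2^{-(L-\ell)}\sum_y\|E_\ell\Phi_y\|_2^2\lesssim\eta r(2/3)^{L-\ell}.$$
The square roots form a geometric series, so telescoping gives
$$\|(U_L-U_0\otimes I)\Phi_V\|_2\lesssim\sqrt{\eta r}.$$

Now take $X=U_0$ and $Y=P_*U^\dagger P_*$. The matrix
$$U_L\Phi_VY-\Phi_{V'}=P_L(U\Phi_V-\Phi_{V'}U)U^\dagger P_*$$
has rank at most $r$ and operator norm at most $2$. By (5), its Hilbert–Schmidt norm is $O(\sqrt{\eta r})$. Combining the last two bounds,
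$$\frac1D\sum_x\|XV_xY-V_x'\|_2^2=\|(X\otimes I)\Phi_VY-\Phi_{V'}\|_2^2\lesssim\eta r .$$
For small $\eta$ this is at most $r/4$. Cauchy–Schwarz then shows that $V$ and $V'$ are close. ∎

**Lemma 4.3 (Packing).** *There is a family of at least $e^{Dr^2/32}$ tuples, no two of which are close.*

*Proof.* For Haar-random $W\in\mathrm U(r)$, the moment $\mathbb E|\operatorname{tr}W|^{2q}$ is the dimension of the commutant of $\{W^{\otimes q}\}$, which is at most $q!$. Expanding the exponential gives $\mathbb Ee^{t\operatorname{Re}\operatorname{tr}W^\dagger M}\le e^{t^2/4}$ for unitary $M$. By convexity this holds for every contraction $M$.

Fix $V,X,Y$, and draw the $V_x'$ independently from Haar measure. The Chernoff bound gives
$$\Pr\Big[\operatorname{Re}\sum_x\operatorname{tr}(V_x'^\dagger XV_xY)\ge Dr/4\Big]\le e^{-Dr^2/16}.$$
The contractions have a $1/8$-net in operator norm of size at most $17^{2r^2}$. Rounding $X$ and $Y$ to this net changes the sum by at most $Dr/4$. Since $D\ge512$, the probability that $V'$ is close to $V$ is at most
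$$17^{4r^2}e^{-Dr^2/16}\le e^{-Dr^2/32}.$$
Now choose the family greedily. ∎

### 4.3 Proof of optimality

*Proof of Theorem 4.1.* Let $D$ be the largest power of two with $18\epsilon\le\eta/D$. For small $\epsilon_0$ we have $D\ge512$, and also $2Dr\le d$. Draw $V$ uniformly from the family in Lemma 4.3.

Suppose one output were $\epsilon$-accurate for two members of the family. Composing the two aligning unitaries would then give the hypothesis of Lemma 4.2, which is impossible. So a successful learner identifies $V$ with probability at least $2/3$.

A fixed channel prepares $\sigma_V$ from one copy of
$$|\psi_V\rangle=r^{-1/2}\sum_{i\le r}W_V|i\rangle\otimes|i\rangle=\cos\theta\,|0\rangle+\sin\theta\,|\phi_V\rangle .$$
Here $|0\rangle$ is a fixed unit vector, and $|\phi_V\rangle$ lies in a fixed orthogonal space of dimension $K=Dr^2$. We may thus assume that the learner measures $|\psi_V\rangle^{\otimes n}$ with a POVM $\{M_V\}$.

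Let $\Pi$ project onto the symmetric tensors with at most $t=\lfloor\kappa K\rfloor$ factors in this orthogonal space. For a small absolute constant $\kappa$,
$$\operatorname{tr}\Pi\le\binom{K+t}t\le e^{K/64}.$$
In $|\psi_V\rangle^{\otimes n}$, the number of such factors is binomial with mean $n/D^2$. If $n\le\kappa KD^2/100$, Markov's inequality gives $\|\Pi^\perp|\psi_V\rangle^{\otimes n}\|^2\le1/100$. Hence
$$\langle\psi_V|^{\otimes n}M_V|\psi_V\rangle^{\otimes n}\le2\operatorname{tr}(M_V\Pi)+1/50 .$$
Averaging over $V$ bounds the success probability by $2e^{-K/64}+1/50<2/3$. We conclude that $n>\kappa r^2D^3/100=\Omega(r^2/\epsilon^3)$. ∎

*Proof of Theorem 1.1.* By Theorem 3.1 and Markov's inequality, with probability at least $2/3$ all the errors $X=\hat\rho_a-U\rho_aU^\dagger$ satisfy $\|X\|_3\lesssim n^{-1/3}$. They always satisfy $\|X\|_1\le2$. The three upper bounds follow, respectively, from
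$$\|X\|_p\le\|X\|_3,\qquad\|X\|_p\le2\|X\|_3^{3(p-1)/(2p)},\qquad\|X\|_{(r)}\le r^{2/3}\|X\|_3 .$$

For the lower bounds it suffices to take $m=2$, since further states can be set equal to the known state $\rho$. Part (3) is Theorem 4.1, and its case $r=1$ gives part (1). For part (2), take $r=\lfloor(\epsilon_0/\epsilon)^{p/(p-1)}\rfloor$. Schatten error $\epsilon$ implies Ky Fan error at most $r^{1-1/p}\epsilon\le\epsilon_0$. So $n=\Omega(r^2)=\Omega(\epsilon^{-2p/(p-1)})$. ∎

## 5 Application to learning symmetric properties

The first three rows of Table 1 follow from Theorem 1.1 by reporting $\|\hat\rho-\hat\sigma\|_p$. The remaining applications need only one round of dimension reduction.

### 5.1 Robustness

*Proof of Theorem 1.3.* Apply Theorem 1.2 to each state and discard all columns of height greater than $2r$. Apply Theorem 3.2 jointly to the remaining columns, with target dimension $D=\min\{d,2mr\}$. Measure each state by Lemma 3.4 with $q=D$, obtaining $Y_a$. Up to the common hidden unitary, three errors separate $Y_a/n$ from $\rho_a$. We drop the index $a$.

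First, let $P$ project onto the top $r$ eigenvectors of $\rho$. Passing from $\rho$ to $P\rho P$, then to $P\check\rho P$, and then to $\check\rho$, Fact A.1(1) and Lemma 2.1 give
$$\mathbb E\,d_B(\rho,\check\rho)^2\lesssim\operatorname{tail}_r(\rho)+r^2/n .$$

Second, if $h_c$ are the column heights, the discarded trace is
$$\frac1n\sum_{c:\,h_c>2r}h_c\le\frac2n\sum_c(h_c-r)_+=2\operatorname{tail}_r(\check\rho).$$
This bounds the squared Bures error of truncation. Its expectation is at most $2\operatorname{tail}_r(\rho)$, by concavity.

Third, the squared Bures error of the measurement is at most $\|\Xi\|_2^2/n$, which has expectation $O(D^2/n)$.

Output $\hat\rho_a=Y_a/\operatorname{tr}Y_a$. Normalizing at most doubles the Bures distance to any state, and $1-F\le d_B^2$ for states. ∎

### 5.2 Minimum rank

To use only the smaller rank, we need to learn the compression of a count matrix of large rank to a small known subspace.

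**Lemma 5.1 (Tomography of a compression).** *Let $Q$ be a known projector of rank $q$. There is a measurement whose outcome $Y'\succeq0$ on the vector $|\Sigma\rangle$ of any count matrix satisfies $\mathbb E\,d_B(Y',Q\Sigma Q)^2\le6q^2$.*

*Proof.* Put $N=\operatorname{tr}\Sigma$, and let $Z$ range over $q\times q$ matrices acting on the range of $Q$. The operator
$$\Omega=\int(ZZ^\dagger\oplus I)^{\otimes N}\gamma(dZ)$$
is positive definite. It commutes with $(g\oplus I)^{\otimes N}$ for all unitary $g$, and hence for all $g$. Measure the POVM $\Omega^{-1}(ZZ^\dagger\oplus I)^{\otimes N}\gamma(dZ)$ and output $Y'=ZZ^\dagger$.

Let $H=QHQ$ be Hermitian, let $t$ be small and real, and put $G=(I-tH)^{-1}$. The substitution $Z\mapsto G^{1/2}Z$ gives
$$\mathbb Ee^{t\operatorname{tr}HY'}=(\det G)^q\prod_c\det\nolimits_{P_c}G\le e^{\operatorname{tr}M(G-I)},\qquad M=Q\Sigma Q+qQ .$$
Here the $P_c$ are the columns of $\Sigma$, and we used $\det X\le e^{\operatorname{tr}(X-I)}$ for $X\succeq0$.

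Take logarithms and expand at $t=0$, using both signs of $t$. This gives $\mathbb EY'=M$ and $\operatorname{Var}(\operatorname{tr}HY')\le2\operatorname{tr}MH^2$. In an eigenbasis of $M$ with eigenvalues $\mu_i$, it follows that $\mathbb E|(Y'-M)_{ij}|^2\le\mu_i+\mu_j$. Fact A.1 now gives
$$\mathbb E\,d_B(Y',M)^2\le2q^2,\qquad d_B(M,Q\Sigma Q)^2\le q^2 .$$
The triangle inequality finishes the proof. ∎

*Proof of Theorem 1.4.* Write $f(X,Y)=\|\sqrt X\sqrt Y\|_1$, and assume $n\ge r^2$. Theorem 1.2 produces $|\Lambda\rangle\otimes|\Sigma\rangle$, where $\Lambda=n\check\rho$ and $\Sigma=n\check\sigma$.

Let $P$ project onto the support of an input state of rank at most $r$. The corresponding empirical state is also supported there. By Fact A.1(2) and Lemma 2.1(4),
$$\mathbb E|f(\rho,\sigma)-f(\check\rho,\check\sigma)|\le\mathbb E\,d_B(P\rho P,P\check\rho P)+\mathbb E\,d_B(P\sigma P,P\check\sigma P)\le\frac{2r}{\sqrt n}.\tag{6}$$
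It remains to estimate $f(\Lambda,\Sigma)$. At least one count matrix has rank at most $r$, and the shapes show which. Say $q=\operatorname{rank}\Lambda\le r$.

Apply Theorem 3.2 with target dimension $K=\min\{d,\operatorname{rank}\Lambda+\operatorname{rank}\Sigma\}$. This preserves $f$, and we keep the names $\Lambda,\Sigma$ for the rotated matrices. The number of rows in weak Schur sampling is distributed as the length of the longest strictly decreasing subsequence of $n$ independent samples from the spectrum [OW16]. This length is at least $h$ with probability at most $\binom nh/h!\le(e^2n/h^2)^h$. Hence $\mathbb EK\lesssim\sqrt n$.

Measure $|\Lambda\rangle$ by Lemma 3.4, obtaining $Y=(A+\Xi)(A+\Xi)^\dagger$ of rank $q$. Since $f(Y,\Sigma)=\|\sqrt\Sigma(A+\Xi)\|_1$ and $\operatorname{tr}\Sigma=n$,
$$\mathbb E|f(Y,\Sigma)-f(\Lambda,\Sigma)|\le\sqrt r\;\mathbb E\|\sqrt\Sigma\,\Xi\|_2\lesssim r\sqrt n.\tag{7}$$
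Also $\mathbb E\operatorname{tr}Y\lesssim n+r\,\mathbb EK\lesssim n$.

Finally, apply Lemma 5.1 to $|\Sigma\rangle$, with $Q$ the projector onto the range of $Y$. We have $f(Y,\Sigma)=f(Y,Q\Sigma Q)$. Conditioning on everything before this measurement and using Fact A.1(2),
$$\mathbb E|f(Y,Y')-f(Y,\Sigma)|\lesssim r\,\mathbb E\sqrt{\operatorname{tr}Y}\lesssim r\sqrt n.\tag{8}$$
By (6)–(8), the estimate $f(Y,Y')/n$ has expected error $O(r/\sqrt n)$. Markov's inequality completes the proof. ∎

## References

- [BC94] S. Braunstein, C. Caves. Statistical distance and the geometry of quantum states. *Phys. Rev. Lett.* 72, 1994.
- [BST26] A. Bakshi, A. V. Singh, X. Tan. Optimal spectrum estimation. arXiv:2609.30171.
- [CEM99] J. I. Cirac, A. Ekert, C. Macchiavello. Optimal purification of single qubits. *Phys. Rev. Lett.* 82, 1999.
- [CGW26] Z. Chen, M. Gao, Q. Wang. Optimal trace distance estimation. arXiv:2611.32530.
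- [CWZ25] K. Chen, Q. Wang, Z. Zhang. A list of complexity bounds for property testing by quantum sample-to-query lifting. Preprint, 2025.
- [FC95] C. Fuchs, C. Caves. Mathematical techniques for quantum communication theory. *Open Syst. Inf. Dyn.* 3, 1995.
- [HHJ+17] J. Haah, A. Harrow, Z. Ji, X. Wu, N. Yu. Sample-optimal tomography of quantum states. *IEEE Trans. Inf. Theory* 63, 2017.
- [JRW94] R. Jozsa, D. Robb, W. Wootters. Lower bound for accessible information in quantum mechanics. *Phys. Rev. A* 49, 1994.
- [Key06] M. Keyl. Quantum state estimation and large deviations. *Rev. Math. Phys.* 18, 2006.
- [KW01] M. Keyl, R. Werner. Estimating the spectrum of a density operator. *Phys. Rev. A* 64, 2001.
- [LJ26] G. J. Lee, S. Jo. Fidelity estimation to a known quantum state is nearly quadratic in the smaller rank. arXiv:2608.01770.
- [LT26] A. Lowe, X. Tan. Random dimension reduction and learning symmetric properties of quantum states. arXiv:2606.23592.
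- [LW25] Y. Liu, Q. Wang. On estimating the quantum $\ell_\alpha$ distance. ESA 2025.
- [LW26] Y. Liu, Q. Wang. Optimal fidelity estimation when one state is pure via algorithmic Uhlmann transform. arXiv:2608.10674.
- [LWY26] Y. Liu, Q. Wang, Z. Yu. On estimating operator norm distance, with optimal trace distance estimation when one state is pure. arXiv:2607.03905.
- [OW16] R. O'Donnell, J. Wright. Efficient quantum tomography. STOC 2016.
- [OW17] R. O'Donnell, J. Wright. Efficient quantum tomography II. STOC 2017.
- [Pat26] D. Patel. Optimal quantum algorithms for estimating trace distance and related distinguishability measures. arXiv:2612.00833.
- [PSTW25] A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.
- [UNWT25] T. Utsumi, Y. Nakata, Q. Wang, R. Takagi. Quantum algorithms for Uhlmann transformation. Preprint, 2025.
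- [Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- [Wan26a] Q. Wang. Estimating fidelity to a reference quantum state. arXiv:2606.26034.
- [Wan26b] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.
- [YSM23] S. Yoshida, A. Soeda, M. Murao. Universal construction of decoders from encoding black boxes. *Quantum* 7, 2023.

## A Miscellaneous facts

For positive semidefinite matrices of any trace, let $f(X,Y)=\|\sqrt X\sqrt Y\|_1$ and
$$d_B(X,Y)^2=\operatorname{tr}X+\operatorname{tr}Y-2f(X,Y).$$
If $X=AA^\dagger$ and $Y=BB^\dagger$, then $f(X,Y)=\|A^\dagger B\|_1$. The Bures distance $d_B$ is a metric, and equals the minimum of $\|A-B\|_2$ over such factorizations.

**Fact A.1.** *Let $X,X',Y\succeq0$, and let $P$ be a projector.*

1. *$d_B(X,Y)^2\le\|X-Y\|_1$ and $d_B(X,PXP)^2\le\operatorname{tr}P^\perp X$.*
2. *$|f(X,Y)-f(X',Y)|\le d_B(X,X')\sqrt{\operatorname{tr}Y}$. If $PX=X$, then $f(X,Y)=f(X,PYP)$.*
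3. *If $X$ is supported in the support of $Y$, then in an eigenbasis of $Y$ on that support, with eigenvalues $y_i$,*
$$d_B(X,Y)^2\le\sum_{i,j}\frac{2|(X-Y)_{ij}|^2}{y_i+y_j}.$$

*Proof.* The first inequality in (1) follows from the Powers–Størmer inequality. The second uses the factors $\sqrt X$ and $P\sqrt X$. Part (2) follows from $f=\|A^\dagger B\|_1$ and Hölder's inequality.

For (3) we recall the argument of [BC94]. By [FC95], some POVM $\{M_k\}$ satisfies $f(X,Y)=\sum_k\sqrt{a_kb_k}$, where $a_k=\operatorname{tr}M_kX$ and $b_k=\operatorname{tr}M_kY$. Thus
$$d_B(X,Y)^2=\sum_k(\sqrt{a_k}-\sqrt{b_k})^2\le\sum_{k:\,b_k>0}(a_k-b_k)^2/b_k .$$
Write $X-Y=(LY+YL)/2$ with $L$ Hermitian. Cauchy–Schwarz gives $(a_k-b_k)^2\le b_k\operatorname{tr}M_kLYL$. The sum is therefore at most $\operatorname{tr}YL^2$, which equals the stated bound. ∎
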